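\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\def\d{\mathsf{d}}
\def\eps{\varepsilon}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\bX{\mathbf{X}}
\def\bbR{\mathbb{R}}
\def\bbS{\mathbb{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Between Graphs and Meshes: Estimating Distances on a Surface\\ with a Simplicial Complex of Given Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
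\maketitle

\begin{abstract}
Intrinsic distances on a $k$-dimensional submanifold, known through an $\eps$-covering, are usually estimated by shortest paths in a graph. Arias-Castro and Chau showed that a $k$-dimensional mesh attains the minimax relative error $\eps^2$. We ask what a complex of dimension $j$ built on the sample can achieve. We show that the minimax rate is attainable if and only if $j \ge k$. Below that threshold, the best graph has error of order $\eps$, and triangles do not improve the exponent. Tetrahedra do: for odd $j$, the $j$-skeleton of the Rips complex has error $O(\eps^{2(j+1)/(j+3)})$, and no complex of dimension $j$ achieves a larger exponent for all $k$. For even $j \ge 4$ we obtain close but non-matching bounds. They imply that, for large $k$, the step from edges to triangles is the only one that leaves the exponent unchanged.
\end{abstract}

\section{Introduction}

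Many methods in manifold learning and motion planning replace an unknown surface by a combinatorial object built on a sample, and then compute shortest paths in that object. Two choices have been studied in depth. One is the neighborhood graph of Isomap~\cite{tenenbaum}, which is a simplicial complex of dimension one. The other is a mesh, which has the same dimension as the surface. Meshes are more accurate, but they are hard to build and to store unless that dimension is small. It is therefore natural to ask what lies in between. Does it help to fill in the triangles of the neighborhood graph? Its tetrahedra? How far must one go to match a mesh?

Throughout, $\cM \subset \bbR^d$ is a compact connected $C^2$ submanifold without boundary, of dimension $k$ and reach $\rho$, with intrinsic distance $\d_\cM$. The sample is a finite set $\bX \subset \cM$ that is an $\eps$-covering: every point of $\cM$ is within Euclidean distance $\eps$ of $\bX$.

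Let $\cK$ be a simplicial complex with vertex set $\bX$. A point of $\cK$ is a probability vector $w = (w_v : v \in \bX)$ whose support belongs to $\cK$, and its location is the barycenter $\bar w := \sum_v w_v v$. A path is a sequence $w_0, \dots, w_N$ such that $\supp w_{i-1} \cup \supp w_i \in \cK$ for each $i$, and its length is $\sum_i \|\bar w_i - \bar w_{i-1}\|$. For $x, x' \in \bX$, let $\d_\cK(x,x')$ be the infimum of the lengths of the paths joining the point masses $\delta_x$ and $\delta_{x'}$. This is the usual graph distance when $\cK$ is a graph, and the usual polyhedral distance when $\cK$ is a mesh. As in a graph, simplexes communicate only through common faces, even if they happen to cross in $\bbR^d$. Define
\[
\err(\cK) := \max_{x \ne x' \in \bX} \Big| \frac{\d_\cK(x,x')}{\d_\cM(x,x')} - 1 \Big|,
\qquad
R_j(\cM, \eps) := \sup_{\bX}\ \min_{\dim \cK \le j} \err(\cK),
\]
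where the supremum is over the $\eps$-coverings of $\cM$. Our question is how $R_j$ depends on $j$.

\subsection{Existing error bounds}

For the neighborhood graph, the analysis of Bernstein {\it et al}~\cite{bernstein}, extended in~\cite{legouic}, gives $R_1 = O(\eps^{2/3})$; see also~\cite{aaron}. Arias-Castro, Javanmard and Pelletier~\cite{ajp} obtain a bound leading to $O(\eps)$ for surfaces isometric to a convex domain.

Arias-Castro and Chau~\cite{chau} show that the minimax relative error, over all estimators, is of order $\eps^2$. They attain it with the tangential Delaunay complex~\cite{bcy}, which has dimension $k$. Their procedure extracts a net for each pair of points, estimates the tangent spaces, and removes slivers. Related bounds for triangulations of a known manifold are in~\cite{dyer}.

Other accurate estimators compute distances on a fitted surface, or on a resampling of it, rather than on simplexes spanned by the data~\cite{aamari, sober}. Rips complexes are used together with shortest paths in~\cite{fasy}, where the paths are confined to the edges and the higher simplexes serve to recover the topology. We do not know of any result specific to $1 < j < k$, or of a lower bound that applies to all complexes of a given dimension.

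\subsection{New error bounds}

Let $\cK_j(r)$ consist of the subsets of $\bX$ with at most $j+1$ points and diameter at most $r$. This is the $j$-skeleton of the Rips complex, and $\cK_1(r)$ is the graph used by Isomap. Define
\begin{equation}\label{alpha}
\alpha_j := \begin{cases} (j+1)/2 & \text{if $j$ is odd,} \\ 1 & \text{if } j = 2, \\ j/2 + 1/3 & \text{if $j \ge 4$ is even,} \end{cases}
\qquad\qquad \beta_j := \frac{2\alpha_j}{1+\alpha_j}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is a constant $C$ depending only on $(j,k,\rho)$ such that
\[
\err(\cK_j(r)) \le C r^2 \quad \text{whenever} \quad C \eps^{\beta_j/2} \le r \le 1/C.
\]
If $j \ge k$, the same bound holds whenever $C\eps \le r \le 1/C$.
\end{theorem}

Thus $R_j = O(\eps^{\beta_j})$, and $R_j = O(\eps^2)$ when $j \ge k$. The lower bounds hold on the unit sphere $\bbS^k \subset \bbR^{k+1}$. They apply to every complex on the sample, even one chosen with knowledge of the surface.

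\begin{theorem}\label{thm:lower}
Let $1 \le j < k$. There are constants $c, C > 0$ depending only on $k$ such that, for $\eps \le c$,
\begin{equation}\label{lower}
R_j(\bbS^k, \eps) \ge c\, \eps^{\bar\beta_{j,k}}, \qquad \bar\beta_{j,k} := \frac{2(j+1)}{j+3-(2j+1)/k} < 2.
\end{equation}
Moreover, $R_1(\bbS^k, \eps) \ge c\,\eps$ if $k \ge 2$, and $R_2(\bbS^k, \eps) \ge \eps \exp(-C\sqrt{\log(1/\eps)})$ if $k \ge 3$.
\end{theorem}

Let $\beta(j,k)$ be the supremum of the exponents $\beta$ such that $R_j(\cM,\eps) = O(\eps^\beta)$ for every $\cM$ of dimension $k$. We always have $\beta(j,k) \le 2$; see~\eqref{chord} below. The two theorems give the following.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] $\beta(j,k) = 2$ if and only if $j \ge k$.
\item[(b)] $\beta(j,k) = 1$ if $j \in \{1,2\}$ and $k > j$.
\item[(c)] If $j$ is odd, then $\inf_k \beta(j,k) = \lim_{k\to\infty} \beta(j,k) = 2(j+1)/(j+3)$.
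\item[(d)] If $j \ge 2$, then $\beta(j+1,k) > \beta(j,k)$ for all sufficiently large $k$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} lists the first values. We do not determine $\beta(j,k)$ for fixed $k > j \ge 3$, nor its limit in $k$ for even $j \ge 4$.

\begin{table}[ht]
\centering
\caption{The best exponent that is valid for surfaces of every dimension.}
\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
$j$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 \\ \midrule
$\inf_k \beta(j,k)$ & $1$ & $1$ & $4/3$ & in $[7/5,\, 10/7]$ & $3/2$ & in $[20/13,\, 14/9]$ & $8/5$ \\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The case $j \ge k$ of Theorem~\ref{thm:upper} says that filling in the cliques of the Isomap graph gives a minimax estimator, with no nets, tangent estimates or sliver removal. This case could also be deduced from~\cite{chau}, because the Rips complex contains the meshes built there. We give a short direct proof.
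\end{remark}

\subsection{Content}

Section~\ref{sec:prelim} gathers two lemmas on lengths. Section~\ref{sec:upper} constructs the paths needed for Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}; its main tool, Lemma~\ref{lem:volume}, finds a nearly degenerate simplex along any nearly straight path. Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

In this section and the next, $C$ and the constants implicit in $O(\cdot)$ depend only on $(j,k,\rho)$ unless stated otherwise. We let $T_x$ denote the affine tangent space at $x \in \cM$, and $\pi_x$ the orthogonal projection onto it. We use the following standard consequences of positive reach; see~\cite{federer}, \cite[Ch~7]{bcy} and~\cite[Sec~2]{chau}.
\begin{itemize}
\item[(F1)] If $x, y \in \cM$, then $\dist(y, T_x) \le \|y-x\|^2/2\rho$.
\item[(F2)] If $p \in T_x$ and $\|p-x\| \le \rho/3$, then $\dist(p, \cM) \le \|p-x\|^2/\rho$.
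\item[(F3)] The metric projection onto $\cM$ is $\rho/(\rho-\eta)$-Lipschitz within distance $\eta < \rho$ of $\cM$.
\item[(F4)] Along a unit-speed shortest path $\gamma$, both $\dot\gamma$ and the direction of the tangent space are $O(1)$-Lipschitz.
\end{itemize}

The first lemma says that small simplexes create no significant shortcuts.

\begin{lemma}\label{lem:shortcut}
If all the simplexes of $\cK$ have diameter at most $r \le 1/C$, then $\d_\cM \le (1+Cr^2)\, \d_\cK$ on $\bX$.
\end{lemma}

\begin{proof}
Let $p$ be in the convex hull of a simplex with vertex $x$. By (F1), $\|p - \pi_x p\| \le r^2/2\rho$, and by (F2), $\dist(\pi_x p, \cM) \le r^2/\rho$. So the polygonal line traced by a path stays within $2r^2/\rho$ of $\cM$. Project it onto $\cM$ and use (F3).
\end{proof}

The second says that it is enough to follow a shortest path to within $h^2$ with steps of size $h$.

\begin{lemma}\label{lem:polygon}
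Let $\gamma : [0,\ell] \to \cM$ be a unit-speed shortest path, and let $0 = \tau_0 < \dots < \tau_N = \ell$ have increments in $[h/2, Bh]$. Let $p_i = \gamma(\tau_i) + \xi_i$, where $\|\xi_i\| \le Bh^2$ and $\xi_0 = \xi_N = 0$. If $h \le 1/C$, then $\sum_i \|p_i - p_{i-1}\| \le (1+Ch^2)\,\ell$. Here $C$ also depends on $B$.
\end{lemma}

\begin{proof}
For a unit vector $e$, a number $s > 0$ and any vector $\zeta$, concavity of the square root gives
\begin{equation}\label{sqrt}
\|s e + \zeta\| \le s + \langle e, \zeta\rangle + \|\zeta\|^2/2s.
\end{equation}
Write $\gamma(\tau_i) - \gamma(\tau_{i-1}) = s_i e_i$ with $s_i \ge 0$ and $\|e_i\| = 1$. By (F4), $s_i \ge h/4$ and $\|e_{i+1} - e_i\| \le Ch$. Apply~\eqref{sqrt} with $\zeta = \xi_i - \xi_{i-1}$ and sum by parts:
\[
\sum_{i=1}^N \|p_i - p_{i-1}\| \le \ell + \sum_{i=1}^{N-1} \langle e_i - e_{i+1}, \xi_i \rangle + CNh^3 \le \ell + CNh^3.
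\]
Finally, $N \le 2\ell/h$.
\end{proof}

\section{Metric estimation on a skeleton}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. For the first statement set $h = \eps^{\beta_j/2}$. For the second set $h = A\eps$, where $A$ is a large constant. In both cases we may assume that $\eps$ is small, so that $h^2 \le \eps \le h$. Define $\lambda := (1+100/\rho)\,\eps/h$. By (F2) and the covering property,
\begin{equation}\label{cover}
\dist(p, \bX) \le \lambda h \quad \text{for all $x \in \cM$ and $p \in T_x$ with } \|p - x\| \le 10h.
\end{equation}

Fix $x, x' \in \bX$ and a unit-speed shortest path $\gamma : [0,\ell] \to \cM$ from $x$ to $x'$. In view of Lemma~\ref{lem:shortcut}, it suffices to join $\delta_x$ to $\delta_{x'}$ by a path of length at most $(1+Ch^2)\ell$ whose simplexes have at most $j+1$ vertices and diameter $O(h)$. If $\ell < 2(k+1)h$, the edge $\{x,x'\}$ is such a path. Otherwise, write $\ell = Nh'$ with $h' \in [h,2h]$ and $N \ge k+1$ an integer, and let $y_i := \gamma(ih')$.

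\subsection{Case $j \ge k$}

Here $h = A\eps$, so that $\lambda$ is a constant that can be made as small as we like. The implicit constants below do not depend on $A$. We wind a chain of simplexes around $\gamma$, in the manner of the Boerdijk--Coxeter helix.

Let $\theta_1, \dots, \theta_k$ be the vertices of a regular simplex inscribed in the unit sphere of $\bbR^{k-1}$, indexed modulo $k$. (If $k = 1$, let $\theta_1 = 0$.) Let $E_i$ be a linear isometry from $\bbR^{k-1}$ onto the tangent vectors at $y_i$ that are orthogonal to $\dot\gamma(ih')$. By (F4), these can be chosen successively so that $\|E_{i+1} - E_i\| = O(h)$. For $0 < i < N$, use~\eqref{cover} to pick $v_i \in \bX$ within $\lambda h$ of $y_i + h E_i\theta_i$.

Fix $1 \le i \le N-k$. Since $h^2 \le \lambda h$, we have
\[
v_{i+l} = y_i + l h' \dot\gamma(ih') + h E_i \theta_{i+l} + O(\lambda h), \qquad l = 0, \dots, k-1.
\]
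The $k$ vectors $E_i^\top (v_{i+l} - y_i)/h$ are therefore within $O(\lambda)$ of the $k$ vertices of the regular simplex. For $\lambda$ small, the origin is a convex combination of them with weights $1/k + O(\lambda)$. Let $w_i$ put these weights on $v_i, \dots, v_{i+k-1}$. The vector $\bar w_i - y_i$ has no component in the range of $E_i$, and its component normal to $T_{y_i}$ is $O(h^2)$ by (F1). Hence
\[
\bar w_i = \gamma(\tau_i) + O(h^2), \qquad \text{for some } \tau_i = \big(i + \tfrac{k-1}2\big) h' + O(\lambda h).
\]
In the sequence $\delta_x, w_1, \dots, w_{N-k}, \delta_{x'}$, two consecutive terms involve at most $k+1$ vertices, all within $O(h)$ of each other. Lemma~\ref{lem:polygon} bounds the length of this path as required.

\subsection{Case of odd $j$}

From now on $h = \eps^{\beta_j/2}$. By~\eqref{alpha}, $(\eps/h)^{\alpha_j} = h$. So $\lambda \to 0$ as $\eps \to 0$, and
\begin{equation}\label{balance}
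\lambda^{\alpha_j} = (1+100/\rho)^{\alpha_j}\, h.
\end{equation}

With fewer than $k$ vertices we cannot in general cancel the tangential error. However, each additional vertex multiplies it by $\lambda$, because a distant vertex with a small weight acts as a lever. This is the step behind the linear convergence of von Neumann's algorithm for convex combinations~\cite{epelman}.

\begin{lemma}\label{lem:lever}
Let $y \in \cM$ and $p \in T_y$ with $\|p - y\| \le 9h$. Let $w$ be a probability vector on $\bX$ with $\|\pi_y \bar w - p\| \le \eta$. There are $v \in \bX$ within $2h$ of $p$, and $\theta \in [0,1)$ with $\theta \le \eta/h$, such that $w' := (1-\theta) w + \theta \delta_v$ satisfies $\|\pi_y \bar w' - p\| \le \lambda \eta$.
\end{lemma}

\begin{proof}
Let $e = \pi_y \bar w - p$. If $e = 0$, take $\theta = 0$. Otherwise, by~\eqref{cover}, pick $v$ within $\lambda h$ of $p - he/\|e\|$, and let $\theta = \|e\|/(h + \|e\|)$. As $(1-\theta) e = \theta h e/\|e\|$, the new error is at most $\theta \lambda h \le \lambda\eta$.
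\end{proof}

We call the passage from $w$ to $w'$ a \emph{correction toward $p$}.

Let $j = 2a-1$, so that $\alpha_j = a$. For $0 < i < N$, start from a sample point within $\lambda h$ of $y_i$ and make $a-1$ corrections toward $y_i$, in $T_{y_i}$. The resulting vector $w_i$ has at most $a$ vertices, all within $2h$ of $y_i$. By (F1) and~\eqref{balance},
\[
\|\bar w_i - y_i\| \le \lambda^a h + O(h^2) = O(h^2).
\]
Two consecutive terms of $\delta_x, w_1, \dots, w_{N-1}, \delta_{x'}$ involve at most $2a = j+1$ vertices, and we conclude with Lemma~\ref{lem:polygon}. Since $\beta_2 = \beta_1$, the case $j = 2$ follows from the case $j = 1$.

\subsection{Case of even $j \ge 4$}\label{sec:even}

Let $j = 2a$ with $a \ge 2$, so that $\alpha_j = a + 1/3$. We would like to move between points having $a+1$ vertices each, but this takes one vertex too many. We get around this by passing through an intermediate point at which the errors of two $a$-vertex points cancel.

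Say that $w$ is \emph{anchored} at $y \in \cM$ if
\begin{itemize}
\item its support has at most $a+1$ points, all within $3h$ of $y$;
\item one of them, the \emph{hub} $v$, satisfies $\|v - y\| \le 2\lambda h$ and $w_v \ge 1 - 3\lambda$;
\item $\|\pi_y \bar w - y\| \le 5 \lambda^{a+1/3} h$.
\end{itemize}
By (F1) and~\eqref{balance}, this implies $\|\bar w - y\| = O(h^2)$.

\begin{lemma}\label{lem:even}
Let $\eps$ be small enough, and let $w$ be anchored at $y_{i-1}$. There is a path from $w$ to some $w'$ anchored at $y_i$, of length at most $\|\bar w' - \bar w\| + Ch^3$, whose simplexes have at most $2a+1$ vertices and diameter $O(h)$.
\end{lemma}

\begin{proof}
Write $y = y_i$ and $\pi = \pi_y$; all corrections are made in $T_y$. We have $h/2 \le \|y - \pi\bar w\| \le 3h$. Let $e$ be the unit vector pointing from $\pi \bar w$ to $y$, and set
\[
p := \pi \bar w + \lambda h\, e, \qquad \kappa := \lambda^{2/3}.
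\]
Since $h = o(\lambda)$, the hub $v$ of $w$ satisfies $\|\pi v - p\| \le 2\lambda h + O(h^2) + \lambda h \le 4\lambda h$.

Starting from $\delta_v$, make $a-1$ corrections toward $p$ to get $\mu$, and one more to get $w^1$. Then
\[
\|\pi\bar\mu - p\| \le 4\lambda^a h, \qquad \|\pi \bar w^1 - p\| \le 4\lambda^{a+1} h.
\]
Next, define
\[
p' := y - \frac{1-\kappa}{\kappa}\,(\pi\bar\mu - p), \qquad \text{so that} \quad \|p' - y\| \le 4\lambda^{a-2/3} h \le \lambda h.
\]
The last inequality is where we use $a \ge 2$. Pick $v' \in \bX$ within $\lambda h$ of $p'$. Starting from $\delta_{v'}$, make $a-1$ corrections toward $p'$ to get $\nu$, with $\|\pi\bar\nu - p'\| \le \lambda^a h$. Let $w^2 := (1-\kappa)\mu + \kappa\nu$. By the choice of $p'$,
\[
\big\|\pi \bar w^2 - \big((1-\kappa)p + \kappa y\big)\big\| \le \kappa \lambda^a h.
\]
Finally, $\|\pi\bar\nu - y\| \le 5\lambda^{a-2/3}h$, and we let $w'$ be a correction of $\nu$ toward $y$. Then $\|\pi \bar w' - y\| \le 5\lambda^{a+1/3}h$, and the weight of $v'$ in $w'$ is at least $1 - (\lambda + \dots + \lambda^{a-1}) - 5\lambda^{a-2/3} \ge 1 - 3\lambda$. So $w'$ is anchored at $y$, with hub $v'$.

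Consider the path $w, w^1, w^2, w'$. Its first step involves at most $2a+1$ vertices because $w$ and $w^1$ share $v$. The second takes place in $\supp w^1 \cup \supp\nu$ and the third in $\supp\mu \cup \supp w'$, and each of these has at most $2a+1$ points.

Split each displacement into its component along $e$, the rest of its tangential component, and its component normal to $T_y$. By (F1), every vertex involved is within $O(h^2)$ of $T_y$. The normal component is therefore $O(h^2)$ times the $\ell^1$ norm of the change in weights, and that norm is $O(\lambda)$, $O(\kappa)$ and $O(1)$ in the three steps. The points $\pi\bar w$, $p$, $(1-\kappa)p + \kappa y$ and $y$ lie in this order on a line directed by $e$. We obtain the following.
\[
\begin{array}{lccc}
\toprule
\text{step} & \text{along } e & \text{other tangential} & \text{normal} \\ \midrule
w \to w^1 & \ge \lambda h/4 & O(\lambda^{a+1} h) & O(\lambda h^2) \\
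w^1 \to w^2 & \ge \kappa h/4 & O(\kappa\lambda^{a} h) & O(\kappa h^2) \\
w^2 \to w' & \ge h/4 & O(\lambda^{a+1/3} h) & O(h^2) \\
\bottomrule
\end{array}
\]
By~\eqref{sqrt}, the length of the path is at most
\[
\langle e, \bar w' - \bar w\rangle + Ch\,\big(\lambda^{2a+1} + \kappa\lambda^{2a} + \lambda^{2a+2/3} + h^2\big).
\]
Each of the four terms in the parentheses is $O(h^2)$ by~\eqref{balance}.
\end{proof}

The vector $w_0 := \delta_x$ is anchored at $y_0$. Applying Lemma~\ref{lem:even} repeatedly yields $w_1, \dots, w_{N-1}$, anchored at $y_1, \dots, y_{N-1}$. We then go directly to $w_N := \delta_{x'}$, which involves at most $a+2 \le 2a+1$ vertices. The total length is at most $\sum_i \|\bar w_i - \bar w_{i-1}\| + CNh^3$, and this is at most $(1+Ch^2)\ell$ by Lemma~\ref{lem:polygon}. The proof of Theorem~\ref{thm:upper} is complete.

\section{Lower bounds}\label{sec:lower}

In this section $\cM = \bbS^k$, and constants depend only on $k$. A chord of length $s \le 2$ subtends an arc of length at least $s(1+s^2/24)$. Consequently,
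\begin{equation}\label{chord}
\err(\cK) \ge s^2/28 \quad \text{if $\cK$ has an edge of length } s.
\end{equation}
Taking for $\bX$ a maximal $\eps$-separated set, we see that $R_j(\bbS^k,\eps) \ge \eps^2/28$ for every $j$ and $\eps \le 1$. More importantly, an accurate complex can only have short edges. We will place the sample so that such a complex is unable to follow a given great circle.

\subsection{Reduction to a flat problem}

Let $1 \le j < k$. Write the points of $\bbR^k$ as $v = (\tau_v, z_v) \in \bbR \times \bbR^{k-1}$. Fix an integer $L \ge 5$ and numbers $m \ge 1$ and $0 < t \le 1/2$, and consider the cylinder $Q := [0,L] \times \{z : \|z\| \le 1\}$.

A \emph{crossing} of a finite set $P \subset \bbR^k$ is a continuous family $(w(s) : s \in [0,1])$ of probability vectors on $P$ such that
\begin{itemize}
\item each support has at most $j+1$ points and diameter at most $1/2$;
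\item the barycenter $(\tau(s), z(s))$ satisfies $\tau(0) = 1$, $\tau(1) = L-1$, and $\|z(s)\| \le t$ for all $s$.
\end{itemize}
The supports of $w(0)$ and $w(1)$ are then disjoint. Also, by continuity, $\supp w(s') \supset \supp w(s)$ for all $s'$ near $s$. We call $P$ an \emph{$(m,t,L)$-barrier} if every point of $Q$ is within $1/m$ of $P$ and $P$ has no crossing.

\begin{proposition}\label{prp:barrier}
There is $c > 0$ such that, if an $(m,t,L)$-barrier exists and $\eps m \le c\, t/L^2$, then $R_j(\bbS^k, \eps) \ge c\,(\eps m)^2$.
\end{proposition}

\begin{proof}
Let $P$ be the barrier and let $r = \eps m$. Note that $rL \le c$. The central projection $g(v) := (1, rv)/\|(1,rv)\|$ maps $\bbR^k$ onto an open hemisphere and is $r$-Lipschitz. Let $x = g(0,0)$ and $x' = g(L,0)$. Let $\bX$ consist of $g(P)$, $x$, $x'$, and a finite $\eps$-dense subset of $\bbS^k \setminus g(Q)$. This is an $\eps$-covering of $\bbS^k$.

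Suppose that $\dim\cK \le j$ and $\err(\cK) \le r^2/2800$. By~\eqref{chord}, all the edges of $\cK$ have length at most $r/10$. As $\d_\cM(x,x') \le rL$, there is a path from $\delta_x$ to $\delta_{x'}$ of length at most $(1+r^2) rL$. Interpolate it linearly to get a continuous family $w(s)$. Since $\|\bar w(s)\| \ge 1 - r^2$, the curve $\bar w(s)/\|\bar w(s)\|$ has length at most $(1+Cr^2) rL$. This curve and all the vertices involved lie in the spherical cap of radius $3rL$ around $x$, on which $g^{-1}$ is $(1 + Cr^2L^2)/r$-Lipschitz.

If $w$ puts weights $w_v$ on points $g(v)$, then $g^{-1}(\bar w/\|\bar w\|) = \sum_v \tilde w_v v$, where $\tilde w$ is the probability vector proportional to $w_v/\|(1,rv)\|$. So $\tilde w(s)$ is a continuous family whose supports have at most $j+1$ points and diameter at most $1/2$. Its barycenter goes from $(0,0)$ to $(L,0)$ along a curve of length at most $(1+Cr^2L^2)L$. By the Pythagorean theorem, this curve satisfies $\|z(s)\| \le CrL^2$, which is at most $t$ if $c$ is small.

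Restrict to an interval of time on which $\tau(s)$ goes from $1$ to $L-1$ without leaving $[1,L-1]$. The vertices used there lie in $Q$ and differ from $(0,0)$ and $(L,0)$, so they belong to $P$. We have found a crossing of $P$, a contradiction.
\end{proof}

\subsection{Case $j = 1$}

Here it is enough to leave a tube empty. Let $L = 5$ and $t = 1/(4m)$, and let $P$ be a finite $1/m$-dense subset of $Q$ on which $\|z\| \ge 1/(2m)$. In a crossing, no support can be a single point. The support then has exactly two points at all times and is locally constant, hence constant, which is impossible. So $P$ is a barrier. Proposition~\ref{prp:barrier} applies with $m$ a small multiple of $\eps^{-1/2}$ and gives $R_1(\bbS^k,\eps) \ge c\,\eps$.

\subsection{Case $j = 2$}

A strip of triangles can follow the axis of an empty tube. To do so, it needs edges whose endpoints are seen from the axis in almost opposite directions. We allot different directions to different stretches of the cylinder.

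Let $k \ge 3$, and set
\[
\Lambda := \big\lceil \sqrt{\log_2 (8m)}\, \big\rceil, \qquad q := 2^\Lambda \ge 4, \qquad L := q+2, \qquad t := \frac1{64\, m q L}.
\]
Consider a point $v \in Q$ with $\|z_v\| \ge 1/(4m)$. Its \emph{level} is the integer $l$ such that $q^l \le 4m\|z_v\| < q^{l+1}$; as $q^\Lambda \ge 8m$, we have $0 \le l < \Lambda$. Its \emph{block} is $b := \min\{\lfloor \tau_v \rfloor, L-1\}$. Let $f(v) \in [0,\pi/2]$ be the angle between the line $\bbR z_v$ and the first coordinate axis of $\bbR^{k-1}$. Call $v$ \emph{admissible} if
\[
f(v) \in q^{-l-1} \big(b/L + \mathbb{Z}\big).
\]
Two admissible points of level $l$ whose values of $f$ differ by less than $q^{-l-1}/L$ have the same value of $f$ and the same block.

Because $k - 1 \ge 2$, a point of level $l$ can be made admissible by rotating $z_v$ through an angle at most $q^{-l-1}$, which moves it by at most $1/(4m)$. The admissible points are therefore $1/(2m)$-dense in $Q$. Let $P$ be a finite set of admissible points that is $1/m$-dense in $Q$.

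Define a graph $G$ on $P$ by joining $u$ and $v$ when $|\tau_u - \tau_v| \le 1/2$ and the segment $[z_u, z_v]$ contains a point of norm at most $t$. If that point gives weight at least $1/2$ to $z_u$, then $\dist(z_u, \bbR z_v) \le 2t$, so the angle between the two lines is at most $\pi t/\|z_u\|$. Thus, if $u$ and $v$ are adjacent and both have level at least $l$,
\begin{equation}\label{adjacent}
|f(u) - f(v)| \le \eta\, q^{-l}, \qquad \eta := 4\pi m t < \frac1{4qL}.
\end{equation}

\begin{lemma}\label{lem:cluster}
Let $0 \le l \le \Lambda$, and let $H$ be a connected subgraph of $G$ whose vertices all have level at least $l$. Then $f$ varies by at most $4\eta q^{-l}$ on $H$, and $H$ meets at most $2^{\Lambda-l} - 1$ blocks.
\end{lemma}

\begin{proof}
We use downward induction on $l$. If $l = \Lambda$, then $H$ is empty. For $l < \Lambda$, we may assume that $H$ has a vertex of level $l$. Remove all such vertices, and call the remaining components pieces. By induction, $f$ varies by at most $4\eta q^{-l-1} \le \eta q^{-l}$ on each piece.

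Take two vertices of level $l$ that are adjacent to each other or to the same piece. By~\eqref{adjacent}, their values of $f$ differ by at most $3\eta q^{-l} < q^{-l-1}/L$. Since $H$ is connected, all its vertices of level $l$ therefore share one value $f_0$ and one block $b$.

Each piece is adjacent to one of these vertices, so $|f - f_0| \le 2\eta q^{-l}$ on $H$. Moreover, each piece meets an interval of at most $D := 2^{\Lambda-l-1} - 1$ blocks, which contains one of $b-1$, $b$, $b+1$. So $H$ lies in the blocks $b - D, \dots, b + D$, and there are $2^{\Lambda - l} - 1$ of those.
\end{proof}

Suppose that $P$ has a crossing. No support is a single point, since $t < 1/(4m)$. A support with two points is an edge of $G$. A support with three points contains an edge of $G$: the support is not constant in time, so the crossing enters or leaves the interior of that triangle through a side. Any two sides of a triangle meet, so the edges of $G$ contained in $\supp w(s)$ lie in a single component of $G$. This component is locally constant in $s$, hence constant.

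That component has a vertex with $\tau \le 3/2$ and one with $\tau \ge L - 3/2$. It thus meets at least $L - 2 = 2^\Lambda$ blocks, contradicting Lemma~\ref{lem:cluster} with $l = 0$. So $P$ is a barrier.

Proposition~\ref{prp:barrier} applies as soon as $64\,\eps m^2 q L^3 \le c$. This holds for $m = \eps^{-1/2}\exp(-C\sqrt{\log(1/\eps)})$ when $C$ is large and $\eps$ is small, and the bound on $R_2$ in Theorem~\ref{thm:lower} follows.

\subsection{General case}

For a nonempty set $B = \{v_0, \dots, v_i\} \subset \bbR^k$, let $\aff(B) \subset \bbR^{k-1}$ denote the affine span of $z_{v_0}, \dots, z_{v_i}$. Let $V(B)$ denote the $i$-dimensional volume of the parallelepiped spanned by the vectors $z_{v_l} - z_{v_0}$, $1 \le l \le i$. By convention $V(B) = 1$ if $|B| \le 1$. For $|B| \ge 2$ and $u \in B$,
\begin{equation}\label{height}
V(B) = V(B \setminus u)\, \dist\big(z_u, \aff(B \setminus u)\big).
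\end{equation}
In particular, among the subsets of a set of diameter at most $1$, adding a point does not increase $V$.

If a crossing travels a distance of order $1$ inside a single simplex, it is easy to see that $V = O(t)$ for that simplex. The difficulty is that a crossing may use any number of simplexes and make almost no progress in each. The next lemma shows that the conclusion holds regardless.

\begin{lemma}\label{lem:volume}
Let $n = j+1$. In any crossing, there is a time $s$ such that $V(\supp w(s)) \le (16n)^n\, t$.
\end{lemma}

\begin{proof}
Let $c_b := (16n)^{-b}$. If the conclusion fails, then by monotonicity
\begin{equation}\label{fat}
t < c_n V(B) \quad \text{for every $B$ contained in some } \supp w(s).
\end{equation}
We show by induction on $b = 1, \dots, n$ that there are a closed interval $J$, a set $B$ of $b$ points contained in $\supp w(s)$ for all $s \in J$, and a point $u \in B$, such that
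\begin{equation}\label{induction}
\osc_J w_u \ge c_b\, V(B \setminus u)
\qquad \text{and} \qquad
\sum_{v \notin B} w_v(s) \ge c_b\, V(B) \quad \text{for all } s \in J.
\end{equation}
Here $\osc_J$ is the difference between the maximum and the minimum over $J$. For $b = n$, the second inequality produces a support with more than $n$ points, which is the desired contradiction.

For $b = 1$, take $u$ with $w_u(0) \ge 1/n$. Since $w_u(1) = 0$, there is an interval $J$ that $w_u$ maps onto $[1/(2n), 1/n]$. Then~\eqref{induction} holds with $B = \{u\}$.

Now assume~\eqref{induction} for some $b < n$. We first add a vertex. Let $\omega := c_b V(B)/(2n) > 0$. At the left endpoint of $J$, some $v^* \notin B$ has weight at least $2\omega$. Let $B' := B \cup \{v^*\}$.
\begin{itemize}
\item If $w_{v^*} > \omega$ throughout $J$, let $J' := J$ and $u' := u$. Note that $V(B' \setminus u) \le V(B \setminus u)$.
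\item Otherwise, let $J'$ be the part of $J$ up to the first time that $w_{v^*} = \omega$, and let $u' := v^*$. Note that $B' \setminus u' = B$.
\end{itemize}
In both cases $B'$ is contained in the support throughout $J'$, and
\begin{equation}\label{osc}
\osc_{J'} w_{u'} \ge \frac{c_b}{2n}\, V(B' \setminus u') = 8 c_{b+1} V(B' \setminus u').
\end{equation}

We now find mass outside $B'$. Let $H := V(B')/V(B' \setminus u')$, which is positive by~\eqref{fat}. By~\eqref{height}, there is an affine function $\phi$ on $\bbR^{k-1}$ with unit gradient that vanishes on $\aff(B' \setminus u')$ and equals $H$ at $z_{u'}$. For $s \in J'$,
\[
\phi(z(s)) = H w_{u'}(s) + \sum_{v \notin B'} w_v(s)\, \phi(z_v).
\]
The support has diameter at most $1$ and contains $B' \setminus u'$, so $|\phi(z_v)| \le 1$ on it. Also $|\phi(z(s)) - \phi(0)| \le t$. Therefore
\begin{equation}\label{mass}
\sum_{v \notin B'} w_v(s) \ge |H w_{u'}(s) - \phi(0)| - t, \qquad s \in J'.
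\end{equation}

Let $\sigma := c_{b+1} V(B')$. By~\eqref{osc}, the range of $Hw_{u'}$ on $J'$ is an interval of length at least $8\sigma$, so one of its endpoints is at distance at least $4\sigma$ from $\phi(0)$. Let $I$ be the part of that range within $2\sigma$ of this endpoint. By continuity, $Hw_{u'}$ maps some closed interval $J'' \subset J'$ onto $I$. Then
\[
\osc_{J''} w_{u'} = 2\sigma/H \ge c_{b+1} V(B' \setminus u').
\]
On $J''$, the right-hand side of~\eqref{mass} is at least $2\sigma - t$, which is at least $\sigma$ by~\eqref{fat}. So~\eqref{induction} holds for $b+1$ with $(J'', B', u')$.
\end{proof}

It remains to find a dense set in which no simplex that passes near the axis has small volume. We use a first moment argument, as is classical for Heilbronn's triangle problem~\cite[Ch~3]{alon}.

\begin{proposition}\label{prp:random}
Let $\bar\alpha := k(j+1)/(2(k-j)-1)$. There is $c > 0$ such that, for every $m \ge 1$, there is an $(m,t,5)$-barrier with $t = c\, m^{-\bar\alpha}$.
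\end{proposition}

\begin{proof}
Divide the box $[0,5] \times [-1,1]^{k-1}$ into $N \le Cm^k$ congruent cells of diameter at most $1/m$. Let $P$ contain one uniform point from each cell, drawn independently. Let $C_0$ be the constant of Lemma~\ref{lem:volume}, and call a set $B$ \emph{bad} if $V(B) \le C_0 t$ and $\dist(0, \aff(B)) \le t$. By that lemma, $P$ is a barrier if it has no bad subset with at most $j+1$ points. We take $c < 1/C_0$, so that single points are not bad.

Let $1 \le i \le j$. Summing over all ordered tuples of cells shows that the expected number of bad subsets of size $i+1$ is at most $N^{i+1} p_i$. Here $p_i$ is the probability that $i+1$ independent uniform points $v_0, \dots, v_i$ of the box form a bad set. To bound it, change variables to $z_{v_0}$ and $\zeta_l := z_{v_l} - z_{v_0}$. At the cost of a constant factor, we may treat these as independent and uniform on $[-2,2]^{k-1}$.

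Given $\zeta_1, \dots, \zeta_i$, the condition on $\aff(B)$ requires $z_{v_0}$ to be within $t$ of their span. This has probability at most $Ct^{k-1-i}$.

Next, $V(B) = H_1 \cdots H_i$, where $H_l$ is the distance from $\zeta_l$ to the span of $\zeta_1, \dots, \zeta_{l-1}$. Given these earlier vectors, $\mathbb{P}(H_l \le s) \le Cs^{k-l}$ for all $s > 0$. For $l < i$, the conditional expectation of $H_l^{-(k-i)}$ is therefore bounded. Hence
\[
\mathbb{P}(V(B) \le C_0 t) \le C t^{k-i}\, \mathbb{E}\big[(H_1 \cdots H_{i-1})^{-(k-i)}\big] \le Ct^{k-i}.
\]

So $p_i \le Ct^{2(k-i)-1}$. The expected number of bad subsets with at most $j+1$ points is thus at most $Cm^{k(j+1)} t^{2(k-j)-1} = Cc^{2(k-j)-1}$, which is less than $1$ when $c$ is small.
\end{proof}

We may now apply Proposition~\ref{prp:barrier} with $m$ a small multiple of $\eps^{-1/(1+\bar\alpha)}$. This gives $R_j(\bbS^k,\eps) \ge c\,\eps^{2\bar\alpha/(1+\bar\alpha)}$. Since $2\bar\alpha/(1+\bar\alpha) = \bar\beta_{j,k}$, we have established~\eqref{lower}, and with it Theorem~\ref{thm:lower}.

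\section{Discussion}\label{sec:discussion}

Our lower bounds concern complexes whose vertices are sample points and whose simplexes carry their Euclidean metric. They do not apply to methods that add vertices, such as~\cite{sober}, or that modify the edge lengths. We have also left aside the cost of computing shortest paths in $\cK_j(r)$.

Two gaps remain in the exponents. The first is at fixed $k > j \ge 3$. The smallest open case is that of tetrahedra on a four-dimensional surface, where we only show that $4/3 \le \beta(3,4) \le 32/17$. The question is whether every dense point set in low dimension must contain chains of simplexes that are thinner than those produced by Lemma~\ref{lem:lever}.

The second gap is at even $j \ge 4$ as $k \to \infty$, where $\alpha_j = j/2 + 1/3$ while $\bar\alpha \to j/2 + 1/2$. A barrier only exploits the fact that a nearly shortest path stays close to the axis. It ignores that a sideways move costs more when it is made during a short step, and that cost is what dictates the choice of $\kappa$ in Section~\ref{sec:even}. For this reason we suspect that the lower bound is the one that can be improved.

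\begin{conjecture}
For even $j \ge 4$, $\lim_{k \to \infty} \beta(j,k) = \beta_j = 2(3j+2)/(3j+8)$.
\end{conjecture}

\end{document}
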